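# A conditionally tight time bound for sum-of-ratios optimization with many ratios and few variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast the $q$th power of the $L_q$ norm of $r$ linear fractional functions can be minimized to relative accuracy $\varepsilon$. We fix $q$, the number $n\ge2$ of variables and the number of linear constraints, and assume positive denominators. For odd $q$, we prove that a running time of $r^a\varepsilon^{-b}$ with $a+(q+1)b<n$ would give an exponential speedup over exhaustive search for satisfiability with clauses of unrestricted width. A randomized algorithm attains every pair $a\ge1$, $b\ge0$ with $a+(q+1)b\ge n$, up to a factor polynomial in the bit length and $\log(r/\varepsilon)$. The lower bound also holds for $L_1$ triangulation in a box, so that, barring such a speedup, no exponent in $r^3$ or $r/\varepsilon$ can be lowered there. We also show unconditionally that the subdivision rule of Kuno and Masaki can need $\Omega(r^n)$ branching operations at a fixed tolerance.

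**Key words:** Global optimization, sum-of-ratios optimization, computational complexity, branch-and-bound, multiple-view geometry.

## 1 Introduction

Many estimation problems in multiple-view geometry ask for the minimum of a norm of $r$ linear ratios, where $r$ is large and the number $n$ of variables is small. Sum-of-ratios optimization is $\mathcal{NP}$-hard [7, 15], but the proofs let $n$ grow and say nothing about this regime. Vigneron [22] gave an approximation scheme for sums of algebraic functions in fixed dimension, and Kahl et al. [10] solved vision problems by branch-and-bound. Kuno and Masaki [12] designed a branch-and-bound algorithm for large $r$ that treats every $L_q$ norm alike. On random instances with $n=3$ and $q=2$, its running time grew roughly like $r/\varepsilon$, where $\varepsilon$ is the relative tolerance. We know of no earlier lower bound on how far an arbitrary algorithm can improve on such running times for fixed $n$.

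The purpose of this paper is to give one, and to match it. Let the denominators be positive on the feasible set, let the number of constraints be fixed, and let $q$ be odd and $n\ge2$. Under an assumption on satisfiability, we show that a bound $r^a\varepsilon^{-b}$ with $a,b\ge0$ is achievable, up to factors polynomial in the bit length and $\log(r/\varepsilon)$, exactly when

$$a\ge1\quad\text{and}\quad a+(q+1)b\ge n.$$

For $L_1$ triangulation in a box, the rate $r/\varepsilon$ lies on this boundary. Oddness is essential, since for even $q$ the same algorithm is nearly linear in $r$ and polylogarithmic in $1/\varepsilon$.

Conditional lower bounds for other problems on points and hyperplanes appear in [4, 6, 16, 19]. The customary assumptions need care. The 3SUM hypothesis has been refuted [1], and refutations of the exponential time hypothesis and its strong form have been announced (see [3, Section 1.3]). We therefore reduce from formulas with many clauses of unrestricted width. The reduction uses the Chebyshev approximation of clauses [11, 17], the encoding of assignments by residues [21] (cf. [4]), and classical splines [20]. Its main difficulty is that all terms of the objective are nonnegative and all their kinks are convex. The algorithm borrows local polynomial expansions from [8]. It also borrows the combination of small diameter and small crossing number from [13, 14], and the role of parity is known from the sketching of $L_q$ norms [13].

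In the next section, we state the problem and the assumption. Section 3 proves the lower bound, and Section 4 develops the matching algorithm. In Section 5, we compare the result with the worst case of the algorithm in [12], and conclude the paper.

## 2 Sum-of-ratios optimization problem

We consider the problem

$$\left|\begin{array}{ll}\text{minimize}& F(\mathbf x)=\displaystyle\sum_{i=1}^r\left|\frac{f_i(\mathbf x)}{g_i(\mathbf x)}\right|^q\\ \text{subject to}&\mathbf x\in D=\{\mathbf x\in\mathbb R^n\mid \mathbf{Ax}\ge\mathbf b,\ \mathbf 0\le\mathbf x\le\mathbf v\},\end{array}\right.\tag{1}$$

where $f_i,g_i$ are affine, $\mathbf A$ has $m$ rows, and $q$ is a positive integer. As in [12], we assume that $D\ne\emptyset$ and

$$g_i(\mathbf x)>0,\quad i=1,\dots,r,\quad\forall\mathbf x\in D.\tag{2}$$

Let $F^*$ be the optimal value. For $0<\varepsilon\le1/2$, a point $\mathbf x\in D$ is *$\varepsilon$-optimal* if $(1-\varepsilon)F(\mathbf x)\le F^*$.

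The parameters $n,q,m$ are fixed. All data are rational with at most $L$ bits each. After scaling, we may suppose that $f_i,g_i$ have integer coefficients. Time is counted in bit operations on a random access machine, and $\widetilde O$ hides factors polynomial in $L+\log(r/\varepsilon)$. We write $p=q+1$, and $|\cdot|_\infty$ for the maximum norm.

### 2.1 Triangulation in computer vision

A pinhole camera has a focal length $\phi>0$ and coordinates $(X,Y,Z)^\top=\mathbf{Rx}+\mathbf t$, where $\mathbf R$ is a rotation. For a measured image point $(y_1,y_2)$, it contributes

$$|\phi X/Z-y_1|^q+|\phi Y/Z-y_2|^q$$

to the objective. *Triangulation in a box* minimizes the sum of these contributions over a box on which every $Z$ is positive. It is the case $n=3$, $m=0$ of (1), with $r/2$ cameras.

The benchmark in [12] also lists the constraints $g_i\ge0$. Under (2) these are redundant, because the part of the box that they define is nonempty, closed and relatively open. Fixing $m$ therefore loses nothing in this application.

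### 2.2 Assumption on satisfiability

**Assumption S.** *There is no $\kappa>0$ for which a bounded-error randomized algorithm decides, in time $O(2^{(1-\kappa)\nu})$, the satisfiability of every CNF formula with $\nu$ variables and at most $2^{\nu^{1/3}}$ clauses.*

The width of the clauses is unrestricted. The announced subexponential algorithms concern bounded width. To our knowledge, they do not contradict Assumption S, even for polynomially many clauses. The assumption is unproved, so we state our lower bounds as explicit implications.

## 3 Lower bound for odd exponents

In this section, $q$ is odd, $n\ge2$, and the number $\nu$ of Boolean variables is large. We first express a formula by a few functions of single linear forms, and then express those functions by ratios.

### 3.1 From formulas to functions of linear forms

**Lemma 3.1.** *Given a formula as in Assumption S, we can compute the following in time $N^{1+o(1)}$:*

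- *integers $N=2^{\nu/n+o(\nu)}$ and $K=N^{o(1)}$;*
- *at most $K$ linear forms $\ell_k$ on $\mathbb R^n$ with coefficients in $\{1,\dots,K\}$;*
- *tables of functions $G_k:\{0,\dots,nKN\}\to\mathbb Q\cap[-K,K]$.*

*There is a map $\mathbf z$ from $\{0,\dots,N\}^n$ onto $\{0,1\}^\nu$, computable in time $N^{o(1)}$, such that*

$$G(\mathbf x)=\sum_kG_k(\ell_k(\mathbf x))$$

*is at most $1/4$ if $\mathbf z(\mathbf x)$ satisfies the formula, and at least $1$ otherwise.*

*Proof.* We may suppose that no clause contains a variable twice. Let $C_d$ be the Chebyshev polynomial of degree $d=\lceil\sqrt\nu\rceil$, let $e=\lceil\nu^{1/3}\rceil+1$, and put

$$\chi(y)=\left(\frac{C_d(1+(1-y)/\nu)}{C_d(1+1/\nu)}\right)^{2e}.$$

Since $C_d(1+1/\nu)\ge1+d^2/\nu\ge2$, we have $\chi(0)=1$ and $0\le\chi(y)\le4^{-e}$ for $1\le y\le\nu$. Apply $\chi$ to the number of true literals of each clause, and sum over the clauses. The sum is at most $1/4$ at satisfying assignments and at least $1$ at the others.

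This sum has degree at most $2de=O(\nu^{5/6})$. Its multilinear form $\sum_Ic_I\prod_{v\in I}z_v$ thus has $2^{o(\nu)}$ monomials. By Möbius inversion, the $c_I$ have magnitude $2^{o(\nu)}$ and can be computed in time $2^{o(\nu)}$.

Let $w=\lceil\log_2^2\nu\rceil$ and $h=\lceil\nu/(nw)\rceil$. Divide the variables into $n$ groups, each consisting of $h$ blocks of at most $w$ variables. Give the blocks distinct primes in $[2^w,2^{w+1}]$, and put $N=2^{h(w+1)}$. For a block of group $j$ with prime $\pi$, read its variables from the lowest bits of $x_j\bmod\pi$. This defines $\mathbf z(\mathbf x)$, which is onto by the Chinese remainder theorem.

For a monomial $I$, let $P_{Ij}$ be the product of the primes of those blocks of group $j$ that meet $I$. Put

$$P_I=\prod_{j=1}^nP_{Ij},\qquad \ell_I(\mathbf x)=\sum_{j=1}^n\frac{P_I}{P_{Ij}}\,x_j.$$

Then $P_I\le2^{2de(w+1)}=2^{o(\nu)}$. If a prime $\pi$ divides $P_{Ij}$, it divides every coefficient of $\ell_I$ except the $j$th, which is invertible modulo $\pi$. Hence $\ell_I(\mathbf x)$ determines $x_j\bmod\pi$ for all these primes, and so determines $c_I\prod_{v\in I}z_v(\mathbf x)$. We take this function of $\ell_I(\mathbf x)$ as $G_I$. Each table entry is computed in time polynomial in $\nu$. $\square$

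### 3.2 From functions of linear forms to ratios

To represent $G_k$ with positive weights only, we add a periodic function that has a convex kink at every knot. Let $B_p$ be the Bernoulli polynomial of degree $p$, and $\{\cdot\}$ the fractional part. Put $\theta=0$ if $p\equiv2\pmod 4$, and $\theta=1/2$ if $p\equiv0\pmod4$. Define

$$E(t)=\frac2p\bigl(B_p(\theta)-B_p(\{t-\theta\})\bigr).$$

For $q=1$, this is $\{t\}(1-\{t\})$.

**Lemma 3.2.** *The function $E$ vanishes on $\mathbb Z$, and $E(t)\ge c_0\operatorname{dist}(t,\mathbb Z)^2$ for a constant $c_0>0$. For an integer $T\ge1$ and $\Xi=(\theta+\mathbb Z)\cap[-p,T+p]$, we have*

$$E(t)=\sum_{\xi\in\Xi}|t-\xi|^q-R(t),\quad0\le t\le T,\tag{3}$$

*where $R$ is a rational polynomial of degree $p$. The coefficients of $u\mapsto R(Tu)$ are $O(T^p)$.*

*Proof.* By the Fourier series of $B_p(\{\cdot\})$, the function $E$ is a positive multiple of

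$$\sum_{k\ge1}\sigma_k\,k^{-p}(1-\cos2\pi kt),$$

where $\sigma_k=1$ if $\theta=0$, and $\sigma_k=(-1)^{k+1}$ if $\theta=1/2$. In the first case, the sum is at least $1-\cos2\pi t$. In the second, $p\ge4$ and $1-\cos k\alpha\le k^2(1-\cos\alpha)$ show that it is at least $(1-\pi^2/24)(1-\cos2\pi t)$. This proves the first claim.

Both $E$ and $|t-\xi|^q$ have continuous derivatives of order less than $q$, and their $q$th derivatives jump by $2\,q!$ at $\xi$. The function $R$ defined by (3) is therefore $q$ times continuously differentiable on $[0,T]$. Between knots, its $p$th derivative is the constant $2\,q!$, so it is a single polynomial. Finally, $|R|=O(T^p)$ on $[0,T]$, and all norms on polynomials of degree at most $p$ are equivalent. $\square$

It remains to produce $-R$ from $q$th powers of ratios. This must be done without adding a large constant to the objective, because the tolerance is relative. Let

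$$\psi_{\sigma\tau}(z)=\left(\frac{1+\sigma z}{1+\tau z}\right)^q.$$

**Lemma 3.3.** *For integers $1\le j\le J$ and either sign, there are finitely many rationals $w_i>0$ and $\sigma_i,\tau_i\in(0,1)$ such that*

$$\sum_iw_i\bigl(\psi_{\sigma_i\tau_i}(z)-1\bigr)=\pm z^j+O(z^{J+1}),\quad0\le z\le1.$$

*Proof.* Let $\mathbf a(\sigma,\tau)\in\mathbb R^J$ list the Taylor coefficients of $z,\dots,z^J$ in $\psi_{\sigma\tau}$. Suppose that these vectors, for rational $\sigma,\tau\in(0,1)$, generate a convex cone other than $\mathbb R^J$. By separation and continuity, some $\boldsymbol\mu\ne\mathbf0$ satisfies $\boldsymbol\mu^\top\mathbf a(\sigma,\tau)\ge0$ on $(0,1)^2$.

Equality holds at $\sigma=\tau$, so the derivative in $\sigma$ vanishes there. Since $\partial\psi_{\sigma\tau}/\partial\sigma=qz/(1+\tau z)$ at $\sigma=\tau$, we get $\sum_{l=1}^J\mu_l(-\tau)^{l-1}=0$ for all $\tau\in(0,1)$. Hence $\boldsymbol\mu=\mathbf0$, a contradiction.

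The cone thus contains the $j$th unit vector and its negative. By Carathéodory's theorem, each is a positive combination of linearly independent rational generators, so the weights are rational. $\square$

**Proposition 3.4.** *Fix a rational $\delta\in(0,1)$. From the data of Lemma 3.1, we can construct in time $N^{1+o(1)}$ an instance of (1) with*

$$D=[0,N]^n,\quad r=N^{1+o(1)},\quad L=O(\log N),\quad \varepsilon=1/\lceil N^{(1+2\delta)p}\rceil,$$

*which has the following property. If the formula is satisfiable and $\mathbf x'$ is an integer point nearest to an $\varepsilon$-optimal solution, then $\mathbf z(\mathbf x')$ satisfies the formula.*

*Proof.* Consider the function

$$M(t)=\sum_{j=0}^p(-1)^j\binom pj\,|t+p/2-j|^q.$$

It is $2\,q!$ times the centered cardinal B-spline of order $p$ [20]. It is therefore positive on $(-p/2,p/2)$ and zero elsewhere. Put $T=pnKN$, $t_k=p\ell_k$, and

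$$S_k(t)=\sum_{y=0}^{nKN}G_k(y)\,\frac{M(t-\theta-py)}{M(-\theta)}.$$

Then $S_k(py)=G_k(y)$. Moreover, $S_k$ is $O(K)$-Lipschitz, and is a combination of the functions $|t-\xi|^q$, $\xi\in\Xi$, with coefficients $O(K)$.

Append the $n$ coordinates $x_j$ to the list of forms $t_k$, each with $S_k=0$. All the forms map $D$ into $[0,T]$. The function $\sum_kS_k(t_k(\mathbf x))$ is $\Gamma$-Lipschitz in the maximum norm, with $\Gamma=O(K^3)$. Choose an integer $\Lambda=O(K^6)$ that exceeds $\Gamma^2/c_0$ and the magnitude of every coefficient of every $S_k$. Define

$$\Phi(\mathbf x)=\sum_k\bigl(S_k(t_k(\mathbf x))+\Lambda E(t_k(\mathbf x))\bigr).$$

At integer points, $\Phi=G$. For $\mathbf x\in D$, let $\mathbf x'$ be a nearest integer point and $y=|\mathbf x-\mathbf x'|_\infty$. Lemma 3.2, applied to the coordinate forms, gives

$$\Phi(\mathbf x)\ge G(\mathbf x')-\Gamma y+\Lambda c_0y^2\ge G(\mathbf x')-1/4.\tag{4}$$

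By (3), $\Phi$ is the sum of $-\Lambda\sum_kR(t_k(\mathbf x))$ and $N^{1+o(1)}$ terms

$$w\,|t_k(\mathbf x)-\xi|^q,\qquad0<w\le2\Lambda.\tag{5}$$

Put $\eta=1/\lceil N^\delta\rceil$, and fix $J$ with $\delta(J+1-p)>p+1$. Let $\alpha u^j$ be a nonconstant monomial of $-\Lambda R(Tu)$, so that $|\alpha|=O(\Lambda T^p)$. Lemma 3.3, with the sign of $\alpha$, yields

$$\alpha u^j=|\alpha|\eta^{-j}\sum_iw_i\bigl(\psi_{\sigma_i\tau_i}(\eta u)-1\bigr)+O(|\alpha|\eta^{J+1-p}),\quad0\le u\le1.$$

Substitute $u=t_k(\mathbf x)/T$ and sum over $j$ and $k$. The errors total $o(1)$. Up to a constant, the polynomial part of $\Phi$ is thus replaced by $N^{o(1)}$ terms

$$w\,\psi_{\sigma\tau}\bigl(\eta\,t_k(\mathbf x)/T\bigr),\qquad0<w\le N^{(1+\delta)p+o(1)}.\tag{6}$$

In each term (5) or (6), round $w^{1/q}$ to within $N^{-c}$ for a large constant $c$, and absorb it into the numerator. Every term is then the $q$th power of the absolute value of a linear ratio, with denominator in $[1,2]$ on $D$. Their sum $F$ satisfies, for a constant $C$,

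$$|F-\Phi-C|\le1/16\ \text{ on }D,\qquad|C|\le N^{(1+\delta)p+o(1)}.\tag{7}$$

If the formula is satisfiable, then $F^*\le C+5/16$, and so $\varepsilon F^*=o(1)$. An $\varepsilon$-optimal $\mathbf x$ has $F(\mathbf x)\le F^*+1/8$, and hence $\Phi(\mathbf x)\le1/2$. By (4), $G(\mathbf x')\le3/4$, which means that $\mathbf z(\mathbf x')$ satisfies the formula. $\square$

### 3.3 Statement of the lower bound

**Theorem 3.5.** *Let $q$ be odd and $n\ge2$, and let $a,b\ge0$ satisfy $a+(q+1)b<n$. Suppose that a bounded-error randomized algorithm finds an $\varepsilon$-optimal solution of (1) in time $\widetilde O(r^a\varepsilon^{-b})$, even just for $m=0$. Then Assumption S is false.*

*Proof.* Choose $\delta$ with $a+(1+2\delta)pb<n$. Apply the algorithm to the instance of Proposition 3.4, round its output, and test the resulting assignment. This decides satisfiability with bounded error in time

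$$N^{\max\{1,\ a+(1+2\delta)pb\}+o(1)}.$$

The exponent is smaller than $n$ by a constant, and $N^n=2^{\nu+o(\nu)}$. $\square$

The hard instances can be realized by cameras, even with a narrow field of view.

**Corollary 3.6.** *Fix $\gamma>0$, and let $a,b\ge0$ satisfy $a+2b<3$. Under Assumption S, no bounded-error algorithm finds an $\varepsilon$-optimal solution of $L_1$ triangulation in a box in time $\widetilde O(r^a\varepsilon^{-b})$. This holds even if, in every camera, the measured point and the image of the box lie in $[-\gamma\phi,\gamma\phi]^2$.*

*Proof.* Take $n=3$ and $q=1$. It suffices to replace each term (5) or (6) by $O(1)$ cameras while keeping (7), possibly with a different $C$.

Call two cameras a *pair* if they have the same position, orientation and focal length, and measurements $(y_1,\pm\gamma'\phi)$. If $|Y|\le\gamma'Z$ on $D$, their total contribution is

$$2|\phi X/Z-y_1|+2\gamma'\phi.$$

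For a term (5), let $X=(t_k(\mathbf x)-\xi)/\|\nabla t_k\|$. Complete it to camera coordinates with $Y(\mathbf0)=0$ and $Z(\mathbf 0)=Z_0$, where $Z_0$ is a large fixed power of $N$. Let $B=O(T)$ bound $|X|$ and $|Y|$ on $D$. The pair with $y_1=0$, $\gamma'=2B/Z_0$ and $\phi=w\|\nabla t_k\|Z_0/2$ contributes

$$w\,|t_k(\mathbf x)-\xi|\,Z_0/Z+2wB\|\nabla t_k\|.$$

The factor $Z_0/Z$ causes a negligible error, and the constants total $N^{2+o(1)}$.

A term (6) equals $w\sigma/\tau+w'Z_0/Z$, where

$$w'=w(1-\sigma/\tau),\qquad Z=Z_0\bigl(1+\tau\eta\,t_k(\mathbf x)/T\bigr),\qquad Z_0=\frac{T}{\tau\eta\|\nabla t_k\|}\ge\frac N\eta.$$

If $w'=0$, we omit the term. Otherwise, since $\nabla Z$ is a unit vector, we can complete $Z$ to camera coordinates with $X(\mathbf0)=Y(\mathbf0)=0$. For large $N$, we have $|X|,|Y|\le\gamma Z/2$ on $D$. Use two pairs with $\gamma'=\gamma$ and $\phi=|w'|/\gamma$. The first has $y_1=\gamma\phi$. The second has $y_1=-\gamma\phi$, and is translated so that its first coordinate is $X+\operatorname{sgn}(w')\gamma Z_0/2$. Together they contribute $w'Z_0/Z+8|w'|$. The change in the constant is $O(w)$, which (7) allows.

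Finally, round all camera parameters to within $N^{-c}$ for a large constant $c$, using rational quaternions for the rotations. This changes the objective by $o(1)$. It enlarges the field of view slightly, which is harmless because $\gamma$ is arbitrary. $\square$

## 4 Matching algorithm

Now let $n$ and $q$ be arbitrary. We divide $D$ into regions on which $F$ has an accurate polynomial lower bound, and minimize each polynomial.

For the last step, we use a result of Renegar [18]. In fixed dimension, the solvability of $O(1)$ polynomial inequalities can be decided in time polynomial in their degree and bit length. Bisection on the value, and then on the coordinates, gives the following. For a polynomial $P$, a simplex and $\alpha>0$, we can compute a number $\beta\le\min P$ and a rational point $\mathbf x$ of the simplex with $P(\mathbf x)\le\beta+\alpha$. The time is polynomial in the degree, the bit length and $\log(1/\alpha)$.

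### 4.1 Polynomial bounds on the ratios

**Lemma 4.1.** *In time $\widetilde O(r)$, we can cover $D$ by $O(L^{n+1})$ polytopes $\Delta\subseteq D$, each defined by $O(1)$ inequalities. For each $\Delta$, we can find powers of two $b_i$ such that $b_i/8\le g_i\le b_i$ on $\Delta$.*

*Proof.* Triangulate $D$ into $O(1)$ simplices, using only its vertices. On a simplex with vertices $\mathbf v_j$ and barycentric coordinates $\mu_j$, we have $2^{-cL}\le g_i\le2^{cL}$ for an integer constant $c$. Put $\tau=2^{-2cL}/(n+1)$. Divide the simplex according to which interval $[2^e\tau,2^{e+1}\tau]$ contains each $\mu_j+\tau$.

The function $\sum_j(\mu_j+\tau)g_i(\mathbf v_j)$ lies between $g_i$ and $2g_i$, and varies by a factor of at most two on each piece. Hence $g_i$ varies by a factor of at most four. Let $b_i$ be the least power of two that is at least $\max_\Delta g_i$. $\square$

We treat each $\Delta$ separately, and write $F_\Delta=\min_\Delta F$ and $F_i=|f_i/g_i|^q$. For a suitable $k=O(\log(1/\varepsilon))$, the polynomial

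$$Q_i=\left(\frac{f_i}{b_i}\sum_{j=0}^{k-1}\Bigl(1-\frac{g_i}{b_i}\Bigr)^j\right)^q=\left(\frac{f_i}{g_i}\right)^q\left(1-\Bigl(1-\frac{g_i}{b_i}\Bigr)^k\right)^q$$

has the sign of $f_i^q$ on $\Delta$, and satisfies

$$(1-\varepsilon/4)F_i\le|Q_i|\le F_i\quad\text{on }\Delta.\tag{8}$$

Its coefficients are dyadic rationals with $\widetilde O(1)$ bits. The same is true of any signed sum of the $Q_i$.

Next, we choose coordinates adapted to the optimal value. Let $\mathbf H(\mathbf x)=(f_i(\mathbf x)/b_i)_{i=1}^r$, and let $d\le n+1$ be the rank of its $r\times(n+1)$ coefficient matrix. We may suppose $d\ge1$. The following construction is a variant of the barycentric spanners of [2].

**Lemma 4.2.** *In time $\widetilde O(r)$, we can find vectors $\mathbf u_1,\dots,\mathbf u_d\in\mathbb Q^r$ with $\|\mathbf u_j\|_q\le1$, and an affine map $\boldsymbol\lambda:\mathbb R^n\to\mathbb R^d$, such that $\mathbf H(\mathbf x)=\sum_j\lambda_j(\mathbf x)\mathbf u_j$ and*

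$$|\boldsymbol\lambda(\mathbf x)|_\infty/4\le F(\mathbf x)^{1/q}\le8d\,|\boldsymbol\lambda(\mathbf x)|_\infty,\quad\forall\mathbf x\in\Delta.$$

*Proof.* Start with $d$ independent columns of the coefficient matrix, scaled by a power of two to have norm at most one. Suppose that an integer vector $\mathbf y$ satisfies $|\mathbf y|_\infty=2d$ and $\|\sum_jy_j\mathbf u_j\|_q\le d$. Then replace some $\mathbf u_l$ with $|y_l|=2d$ by $d^{-1}\sum_jy_j\mathbf u_j$, and repeat.

Each replacement doubles the magnitude of every $d\times d$ minor of $[\mathbf u_1,\dots,\mathbf u_d]$. These minors are at most $d!$, and one starts at $2^{-O(L+\log r)}$ or more. There are thus $O(L+\log r)$ rounds, each adding $O(1)$ bits to the entries.

At the end, rounding shows that $\|\sum_jy_j\mathbf u_j\|_q\ge d/2$ for every real $\mathbf y$ with $|\mathbf y|_\infty=2d$. By homogeneity and the triangle inequality,

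$$|\boldsymbol\lambda|_\infty/4\le\|\mathbf H\|_q\le d\,|\boldsymbol\lambda|_\infty.$$

Lemma 4.1 gives $\|\mathbf H\|_q\le F^{1/q}\le8\|\mathbf H\|_q$ on $\Delta$, which completes the proof. $\square$

Compute $\rho=\min_\Delta|\boldsymbol\lambda|_\infty$ by linear programming. If $\rho=0$, we have found a zero of $F$. Otherwise,

$$(\rho/4)^q\le F_\Delta\le(8d\rho)^q,\tag{9}$$

and every minimizer of $F$ on $\Delta$ belongs to

$$\Pi=\{\mathbf x\in\Delta\mid|\boldsymbol\lambda(\mathbf x)|_\infty\le32d\rho\}.$$

We work in the affine hull of $\Pi$, which can only lower the dimension. If $\Pi$ is a point, we are done. The weights $w_i=\max_j|u_{ij}|^q$ satisfy $\sum_iw_i\le d$ and

$$|H_i(\mathbf x)-H_i(\mathbf x')|\le d\,w_i^{1/q}\,|\boldsymbol\lambda(\mathbf x)-\boldsymbol\lambda(\mathbf x')|_\infty.\tag{10}$$

### 4.2 Subdivision rule

If $q$ is even, we use the single cell $C=\operatorname{int}\Pi$ and the polynomial $P_C=\sum_iQ_i$.

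If $q$ is odd, let $s$ be the least integer with $s^p\ge8d(32d)^q/\varepsilon$. Form a set $\mathcal H$ from the facet hyperplanes of $\Pi$ and the following, omitting equations whose left side is constant.

- If $s\ge r$, take all the hyperplanes $f_i=0$.
- If $s<r$, take the hyperplanes $\lambda_j=k\rho/s$ for $j\le d$ and integers $|k|\le32ds$. Also take $O(s\log s)$ hyperplanes $f_i=0$, drawn independently with probabilities proportional to $w_i$.

In both cases, $t=|\mathcal H|=\widetilde O(\min\{r,s\})$. For each open cell $C\subseteq\Pi$ of the arrangement of $\mathcal H$, choose a point $\mathbf x_C\in C$ and put

$$P_C=\sum_{i=1}^r\operatorname{sgn}\bigl(f_i(\mathbf x_C)\bigr)\,Q_i.$$

**Lemma 4.3.** *We always have $P_C\le F$ on $\Pi$. With probability at least $1/2$, we have $P_C\ge(1-\varepsilon/2)F$ on the closure of every cell $C$, however the points $\mathbf x_C$ are chosen.*

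*Proof.* The first claim follows from (8). So does the second, if $q$ is even or $s\ge r$.

In the remaining case, associate with two points $\mathbf x,\mathbf x'$ the set of those $i$ for which $f_i$ is not identically zero and $f_i(\mathbf x)f_i(\mathbf x')\le0$. These sets have bounded VC-dimension. By the net theorem [9], with probability at least $1/2$, the sample meets every such set that carries more than a fraction $1/s$ of the total weight. Suppose that this happens.

Let $\mathbf x\in C$, and consider the indices $i$ for which $f_i(\mathbf x)$ and $f_i(\mathbf x_C)$ differ in sign. No sampled hyperplane meets $C$, so these indices have total weight at most $d/s$. Each such $f_i$ vanishes at a point of $C$, and $\boldsymbol\lambda$ varies by at most $\rho/s$ on $C$. Hence (10) gives $F_i(\mathbf x)\le w_i(8d\rho/s)^q$. By (8) and (9),

$$F(\mathbf x)-P_C(\mathbf x)\le\frac\varepsilon4F(\mathbf x)+\frac{2d}{s}\left(\frac{8d\rho}s\right)^q\le\frac\varepsilon4F(\mathbf x)+\frac\varepsilon4F_\Delta\le\frac\varepsilon2F(\mathbf x).$$

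The inequality extends to the closure by continuity. $\square$

The arrangement can be built in $O(t^n)$ arithmetic operations [5]. Its cells can be triangulated without new vertices into $O(t^n)$ simplices in total, within the same bound. Forming each $P_C$ separately would cost $rt^n$, but a suitable choice of $\mathbf x_C$ saves a factor $t$.

**Lemma 4.4.** *For odd $q$, the points $\mathbf x_C$ can be chosen, and all the $P_C$ computed, in time $\widetilde O(rt^{n-1})$.*

*Proof.* We may take the dimension to be $n$. Represent each member of $\mathcal H$ by an affine function $h$. Let $L'=\widetilde O(1)$ bound the bit lengths of these functions and of the centroids of the simplices. Put $\tau_j=2^{-c^jL'}$ for a large integer constant $c$.

For a cell $C$, start from the centroid $\mathbf x^0$ of one of its simplices. For $j=1,\dots,n-1$, shoot a ray from $\mathbf x^{j-1}$ along which $h_1,\dots,h_{j-1}$ stay constant. It leaves $C$ through a facet hyperplane $h_j=0$. The value $h_j(\mathbf x^{j-1})$ is a nonzero rational with $O(c^{j-1}L')$ bits, so its magnitude exceeds $\tau_j$. Let $\mathbf x^j\in C$ be the first point of the ray at which $|h_j|=\tau_j$.

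The final point $\mathbf x_C=\mathbf x^{n-1}$ lies on a line

$$h_j=\pm\tau_j,\quad j=1,\dots,n-1,$$

and there are at most $(2t)^{n-1}$ such lines. The work is proportional to the number of facets of $C$, and totals $\widetilde O(t^n)$.

On each line that occurs, sort the zeros of the $f_i$. Then tabulate $\sum_i\operatorname{sgn}(f_i)Q_i$ at and between these zeros by running sums, in time $\widetilde O(r)$. Each $P_C$ is found by binary search. Since $t=\widetilde O(r)$, the bound follows. $\square$

### 4.3 Description of the algorithm

The steps above combine as follows.

```
algorithm piecewise_bound
begin
   for each polytope Δ of Lemma 4.1 do begin
      compute Q_i, λ, ρ and Π, and settle the trivial cases;
      repeat
         construct the cells C and the polynomials P_C;
         minimize P_C on each simplex of each C, to accuracy ε(ρ/4)^q / 2;
         let β be the least of the lower bounds, and x_Δ its point
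      until (1 − ε)F(x_Δ) ≤ β
   end;
   return the point x_Δ with the least value of F
end;
```

**Theorem 4.5.** *For fixed $n,q,m$ and under (2), the algorithm always returns an $\varepsilon$-optimal solution of (1). For odd $q$, its expected running time is*

$$\widetilde O\Bigl(r\cdot\min\{r,\ \varepsilon^{-1/(q+1)}\}^{\,n-1}\Bigr).$$

*For even $q$, it is deterministic and takes time $\widetilde O(r)$.*

*Proof.* By Lemma 4.3, $\beta\le\min_\Pi F=F_\Delta$ in every trial. The stopping test therefore guarantees $(1-\varepsilon)F(\mathbf x_\Delta)\le F_\Delta$, and the output is $\varepsilon$-optimal.

In the favorable event of Lemma 4.3, we see from (9) that

$$(1-\varepsilon/2)F(\mathbf x_\Delta)\le\beta+\frac\varepsilon2(\rho/4)^q\le\beta+\frac\varepsilon2F(\mathbf x_\Delta),$$

so the test succeeds. The expected number of trials is thus at most two for each $\Delta$, and one trial suffices for even $q$.

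Each polynomial minimization takes time $\widetilde O(1)$. A value of $F$ is computed exactly in time $\widetilde O(r)$, by summing along a balanced tree with fast integer arithmetic. The bounds now follow from Lemmas 4.1, 4.2 and 4.4. $\square$

**Corollary 4.6.** *Let $q$ be odd, $n\ge2$, $m$ fixed, and $a,b\ge0$. Under Assumption S, the instances of (1) satisfying (2) can be solved to $\varepsilon$-optimality in randomized time $\widetilde O(r^a\varepsilon^{-b})$ if and only if $a\ge1$ and $a+(q+1)b\ge n$.*

*Proof.* For $1\le a\le n$, we have $r\min\{r,\varepsilon^{-1/p}\}^{n-1}\le r^a\varepsilon^{-(n-a)/p}$. Theorem 4.5 thus gives sufficiency, including the case $a>n$. Theorem 3.5 shows that $a+pb\ge n$ is necessary.

To see that $a\ge1$ is necessary, take $D=[0,1]^n$. Let all ratios be zero except one, in an unknown position, which is either $x_1$ or $1-x_1$. Since $F^*=0$, an algorithm must determine which it is, and this needs $\Omega(r)$ queries. $\square$

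## 5 Comparison with $\omega$-subdivision

On a rectangle $[\mathbf l,\mathbf u]$, the algorithm of [12] minimizes each term separately and adds the minima to get a bound $\beta$. It updates the incumbent value $z$ using the centroid $\boldsymbol\omega$ of the $r$ minimizers. It splits the rectangle at $\boldsymbol\omega$, along a coordinate that maximizes $\min\{u_j-\omega_j,\omega_j-l_j\}$, and stops when every remaining rectangle has $(1-\varepsilon)z\le\beta$.

In the experiments of [12], this rule was faster than bisection, and its number of branching operations did not grow with $r$. Neither observation extends to the worst case. The following result does not use Assumption S.

**Proposition 5.1.** *For all $n,q\ge1$, there is an $\varepsilon_0>0$ with the following property. For every $r=k^q+1$, $k=1,2,\dots$, there is an instance of (1) on which, for $\varepsilon\le\varepsilon_0$, the above rule performs at least $((r-1)\ln2)^n$ branching operations. Bisection performs $O(\varepsilon^{-n})$ on the same instance, independently of $r$.*

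*Proof.* Let $D=[0,1]^n$ and $\sigma(\mathbf x)=\sum_jx_j$. For a constant $A$, take $r-1$ copies of the ratio $(A+\sigma)/k$ and one ratio $A+n-\sigma$. Then

$$F=(A+\sigma)^q+(A+n-\sigma)^q.$$

On $[\mathbf l,\mathbf u]$, the copies have the unique minimizer $\mathbf l$, and the last term has the unique minimizer $\mathbf u$. Hence $\boldsymbol\omega=\mathbf l+(\mathbf u-\mathbf l)/r$, and a longest side is always cut in the ratio $1:(r-1)$.

Put $W=\sigma(\mathbf u)-\sigma(\mathbf l)$. Then $\beta\le F(\mathbf l)-qA^{q-1}W$, while $F-F^*=O(A^{q-2})$ on $D$. Fix $A$ so large that $F-F^*\le qA^{q-1}/4$, and let $\varepsilon_0=\min\{1/2,\ qA^{q-1}/(4F^*)\}$. Every rectangle with a side longer than $h=1/2$ then has $\beta<(1-\varepsilon)F^*$, and must be split.

The rectangles in which all sides first become at most $h$ form the $n$-fold product of one partition of $[0,1]$. After $j$ cuts, the rightmost interval has length $(1-1/r)^j$. This partition therefore has at least $1+(r-1)\ln(1/h)$ intervals, which proves the first claim.

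On the other hand, $F-\beta=O(W)$ on each rectangle, with a constant independent of $r$. No rectangle is split once $W$ falls below a fixed multiple of $\varepsilon$, which gives the bound for bisection. $\square$

For $q=1$, we may take $A=0$. Then $F\equiv n$ and $\beta=n-W$, so the argument applies with $h=n\varepsilon$. With the parameters $n=3$, $r=1{,}200$ and $\varepsilon=0.05$ of [12], the centroid rule needs more than $10^{10}$ branching operations on this instance. Bisection needs $2^{14}-1=16{,}383$.

The worst-case time at a fixed small tolerance can thus be lowered from $\Omega(r^{n+1})$ to $\widetilde O(r)$. For odd $q$ and under Assumption S, Corollary 4.6 shows where improvement ends among bounds of the form $r^a\varepsilon^{-b}$. Our results do not settle whether the additive bound $\widetilde O(r+\varepsilon^{-n/(q+1)})$ is attainable, which Theorem 3.5 does not exclude. The factors hidden in Theorem 4.5 are large, and we make no claim about its speed in practice.
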